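# Sharp Iteration Counts for a Regularized Semi-smooth Newton Method at an Isolated Contact with a State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the regularized semi-smooth Newton method of Jones, Liao-McPherson and Nicotra, in exact arithmetic, on continuous-time linear-quadratic problems with one affine state constraint. If the optimal trajectory meets the constraint at a single nondegenerate touch point, every convergent run needs asymptotically $\frac34(\frac{8}{45})^{3/5}m\kappa^{1/5}\delta\,\epsilon^{-6/5}$ Riccati solves to reach the residual $\epsilon$. Here $m$ is the mass of the multiplier, $2\kappa$ is the curvature of the contact, and $\delta$ is the regularization parameter. The formula holds for every $\delta>0$ and for both the min and the Fischer–Burmeister function. A single transversal contact at the final time makes convergent runs take order $\epsilon^{-4/3}$ solves, which is the worst case when the contact set has measure zero. For both contacts, the rate remains at best polynomial if $\delta$ is reduced in proportion to the residual. Finally, if a bounded multiplier jumps at the end of a boundary arc and the iterates are continuous there, the residual after $k$ steps cannot be $o(k^{-5/4})$.

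## 1. Introduction

State constraints express many of the safety requirements found in optimal control problems (OCPs). They are also hard for indirect solvers, because their multipliers are typically discontinuous or contain atoms (Hartl et al., 1995).

Semi-smooth Newton methods treat inequality constraints by writing the optimality conditions as a non-smooth equation in function space (Gerdts, 2008). Jones et al. (2026) showed that, after adding a parameter $\delta>0$ to the multiplier block, each Newton update reduces to a differential Riccati equation. They state a local superlinear convergence theorem and test the method on a problem with pure state constraints. The residual in that test falls quickly and then flattens, which they attribute to the precision of the ODE solver.

Slow convergence is known for several related methods. Papadopoulos and Hintermüller (2026) show that unregularized active-set iterations on obstacle problems deteriorate under mesh refinement. Hintermüller et al. (2014) bound the error along the Moreau–Yosida penalty path. The closest result to ours is due to Chizat (2022), who builds on Jacobs et al. (2019). He proves polynomial rates for the objective gap of proximal gradient methods over measures, including $k^{-1/2}$ and $k^{-2/3}$ in dimension one, and gives examples that attain them. These results do not cover the regularized Newton iteration, which is discontinuous, produces negative multipliers, and need not decrease the dual objective. Nor do they give the number of iterations on a given problem.

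Our main contribution is an asymptotic formula, including the constant, for that number. It holds for one affine state constraint with a single nondegenerate touch point, and for every run whose controls converge (Theorem 1). The same theorem gives the sharp worst-case exponent for convergent runs when the contact set has measure zero. We also prove two lower bounds that do not assume convergence. The first allows $\delta$ to decrease with the residual (Theorem 3). The second concerns boundary arcs, for iterates that are continuous at the junction (Theorem 4). A flattening residual therefore occurs even when every ODE is solved exactly.

Comparing the iterates with mollified multipliers is the idea of Jacobs et al. (2019) and Chizat (2022). The parabolic profile found below is also the shape that projected gradient steps produce on a linear objective over probability measures; compare Chizat (2022, Section 5). The new step is to show that the Newton iterates obey the multiplier recursion of Rockafellar (1976) up to errors that telescope, however small $\delta$ is.

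*Notation:* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T)$, and use the same brackets to pair a continuous function with a measure. The other Lebesgue norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$, and $H^j$ denotes the Sobolev space $W^{j,2}$. We set $s_\pm=\max(\pm s,0)$, and $|E|$ is the Lebesgue measure of $E$. The positive constants $c,C$ never depend on the iteration index. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $c\le f/g\le C$.

## 2. Problem Setting

We consider problems of the form

$$
\begin{aligned}
\min_{u\in L^2}\quad & J(x(T))+\int_0^T\Big(\tfrac12x^\top Qx+g^\top x+\tfrac12u^\top Ru\Big)dt\\
\text{s.t.}\quad & \dot x=Ax+Bu,\qquad x(0)=x_0,\\
& w(t):=b-a^\top x(t)\ge0,\qquad t\in[0,T].
\end{aligned}\tag{1}
$$

**Assumption 1.** Problem (1) has the following properties:

(i) $R\succ0$, $Q\succeq0$, and $J$ is a convex polynomial of degree at most two;

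(ii) the constraint has finite order, defined as the least $q\ge1$ with $a^\top A^{q-1}B\ne0$;

(iii) the minimizer $\bar u$, with slack $\bar w$, exists and has a Lagrange multiplier $\bar\mu$ that is a finite nonnegative measure.

Assumption 1.(iii) holds whenever some trajectory is strictly feasible. The measure $\bar\mu$ is supported on the *contact set* $\{\bar w=0\}$. We single out two kinds of isolated contact. In both, the contact set is one point $\tau$ and $\bar\mu$ is an atom of mass $m>0$.

- *Touch point:* $q\ge2$, $\tau\in(0,T)$, and $\bar w(\tau+s)\sim\kappa s^2$ as $s\to0$, with $\kappa>0$.
- *Terminal contact:* $\tau=T$ and $\bar w(t)\ge c(T-t)$.

## 3. Solver Reformulation

We first eliminate all variables except the multiplier. Let $U$ be the space of square-integrable controls, with the inner product given by the Hessian of the cost as a function of $u$. Define $Sv=a^\top x_v$, where $\dot x_v=Ax_v+Bv$ and $x_v(0)=0$, and let $M=SS^*$. For a multiplier $\mu$, the state, co-state and stationarity equations are equivalent to

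$$
u=\bar u-S^*(\mu-\bar\mu),\qquad w=\bar w+M(\mu-\bar\mu).\tag{2}
$$

We use three elementary properties.

- **(P1)** $\|Sv\|_{H^1}\le C\|v\|_U$, and $\|Sv\|_{H^2}\le C\|v\|_U$ if $q\ge2$. By duality, $\|M\mu\|_\infty\le C\|S^*\mu\|_U\le C\|\mu\|_1$.
- **(P2)** $\|M\mu\|_{H^2}\le C\|\mu\|$. The function $\bar w$ is Lipschitz, and so is its derivative if $\bar\mu\in L^\infty$.
- **(P3)** Every smooth function that vanishes near $t=0$ lies in the range of $S$. Hence $S^*$ is injective on $L^2$.

Property (P1) follows from the dynamics. For (P2), note that $u=-R^{-1}B^\top\lambda$ and $-d\lambda=(A^\top\lambda+Qx+g)dt+a\,d\mu$. Thus $\lambda$ is bounded if $\mu$ is a measure, lies in $H^1$ if $\mu\in L^2$, and is Lipschitz if $\mu\in L^\infty$. The state has one more derivative. For (P3), given such a function $\chi$, choose a feedback $v$ that solves $a^\top A^qx+a^\top A^{q-1}Bv=\chi^{(q)}$.

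The dual optimality gap is

$$
\Gamma(\nu)=\tfrac12\|S^*(\nu-\bar\mu)\|_U^2+\langle\bar w,\nu\rangle.\tag{3}
$$

It is nonnegative for $\nu\ge0$, and its gradient is the slack in (2).

### 3.1 The Newton step as a multiplier update

Let $\phi(\mu,w)$ be either $\min(\mu,w)$ or the Fischer–Burmeister (FB) function $\mu+w-\sqrt{\mu^2+w^2}$. Let $(\eta,\gamma)$ be any measurable selection of its generalized gradient with respect to $(\mu,w)$. For the min function, $(\eta,\gamma)=(1,0)$ if $\mu<w$ and $(0,1)$ if $\mu>w$.

Algorithm 1 of Jones et al. (2026) starts from the unconstrained optimum, which is (2) with $\mu_0=0$. We allow any bounded $\mu_0$. All optimality conditions other than $\phi=0$ are affine, so every iterate satisfies (2). Their equations (16)–(17) then read

$$
(\eta_k+\delta)d_k+\gamma_ky_k=-\phi(\mu_k,w_k),\tag{4}
$$

where $d_k=\mu_{k+1}-\mu_k$ and $y_k=w_{k+1}-w_k=Md_k$. One step of (4) costs one Riccati solve. Since $\phi=\eta\mu+\gamma w$ by homogeneity, an equivalent form is

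$$
(\eta_k+\delta)\mu_{k+1}=\delta\mu_k-\gamma_kw_{k+1}.\tag{5}
$$

Each $w_k$ is continuous, and we use (5) to define $\mu_{k+1}(t)$ at every $t$. We call the sequence $\{\mu_k\}$ a *run*. The run is *convergent* if $u_k\to\bar u$ in $L^2$.

### 3.2 Iteration count

The stopping test of Jones et al. (2026) compares the $L^2$ norm of the full residual with a tolerance $\epsilon$. Under (2), this norm and the resulting iteration count are

$$
r_k=\|\phi(\mu_k,w_k)\|,\qquad N(\epsilon)=\min\{k:r_k\le\epsilon\}.
$$

**Remark 1.** The superlinear rate in (Jones et al., 2026, Theorem 3) is deduced from a theorem on the unregularized step, and it fails for fixed $\delta>0$. Indeed, let $\bar w>0$ on $[0,T]$ and let $\mu_0$ be a small positive constant. For the min function, (5) gives $\mu_k=(\delta/(1+\delta))^k\mu_0$. The results below show that an active state constraint can also destroy the linear rate. That theorem presupposes a bounded multiplier, which isolated contacts do not have, but the algorithm remains well defined for them.

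## 4. Analysis

Unless stated otherwise, Assumption 1 holds, $\delta>0$ is arbitrary and fixed, and $\phi$ is either of the two functions.

### 4.1 Isolated contacts

For a touch point, define

$$
h_k=\Big(\frac{3m\delta}{4\kappa k}\Big)^{1/3},\qquad
\nu_k(\tau+s)=\frac{\kappa k}{\delta}\big(h_k^2-s^2\big)_+,\qquad
r_k^*=\sqrt{\tfrac{8}{45}}\,\kappa\,h_k^{5/2}.\tag{6}
$$

For large $k$, the function $\nu_k$ is a parabolic cap of mass $m$ inside $[0,T]$.

**Theorem 1.** *Let the contact set have measure zero and let the run be convergent. Then:*

*i) $N(\epsilon)=O(\epsilon^{-4/3})$ as $\epsilon\to0$;*

*ii) at a terminal contact, $r_k\ge ck^{-3/4}$ for all $k\ge1$, and so $N(\epsilon)\asymp\epsilon^{-4/3}$;*

*iii) at a touch point, $\|\mu_k-\nu_k\|=o(\|\nu_k\|)$ and $\min_{j\le k}r_j\sim r_k^*$, and so*

$$
N(\epsilon)\sim\frac34\Big(\frac{8}{45}\Big)^{3/5}m\,\kappa^{1/5}\,\delta\,\epsilon^{-6/5}.\tag{7}
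$$

**Proof.** See Sections 7.2 and 7.3. ∎

The numerical factor in (7) is about $0.266$. The dynamics and the cost enter only through $m$ and $\kappa$, while the initial guess and the choice of $\phi$ do not enter at all. Asymptotically, each further digit of accuracy multiplies the number of Riccati solves by $10^{6/5}\approx16$.

Convergent runs exist for every $\delta$.

**Proposition 2.** *There is $c_0>0$, depending only on $S$ and $\delta$, with the following property. Suppose that $|E|\le c_0$ and that $\bar w\ge\zeta>0$ outside $E$. If $\mu_0\ge0$ vanishes outside $E$ and $\Gamma(\mu_0)\le c_0\zeta^2$, then the run is convergent. Such starting points exist whenever the contact set has measure zero.*

**Proof.** See Section 7.2. ∎

### 4.2 Decreasing the regularization

Equation (4) is a step of pseudo-transient continuation. In finite dimensions, the usual way to accelerate that method is to take $\delta_k$ proportional to $r_k$ (Fowler and Kelley, 2005). At an isolated contact this does not even give a linear rate.

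**Theorem 3.** *Let $p=2$ for a terminal contact and $p=4$ for a touch point. Allow any parameters $\delta_k>0$ and any step lengths in $[0,1]$. Then every run satisfies*

$$
r_k\ge c\Big(1+\sum_{j<k}\frac{r_j}{\delta_j}\Big)^{-(p+1)}.\tag{8}
$$

*If $\delta_k\ge c\,r_k^\theta$ with $1\le\theta<\frac{p+2}{p+1}$, then $r_k\ge c\,k^{-(p+1)/(p+2-\theta(p+1))}$ for all $k\ge1$.*

**Proof.** See Section 7.4. ∎

For $\theta=1$, the bound is $ck^{-3}$ at a terminal contact and $ck^{-5}$ at a touch point.

### 4.3 Boundary arcs

A first-order constraint is typically active on intervals, and its multiplier is then bounded with a jump at each junction. The rate is at best polynomial in this case too.

**Theorem 4.** *Let $\bar\mu\in L^\infty$, and let $\bar\mu\ge m>0$ on an interval with endpoint $\tau$. Suppose that one of the following holds:*

*a) $\tau\in(0,T)$, $\bar\mu=0$ on an interval on the other side of $\tau$, and every $\mu_k$ is continuous at $\tau$;*

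*b) $\tau=0$ and $\mu_0=0$.*

*Then $\limsup_{k\to\infty}k^{5/4}r_k>0$.*

**Proof.** See Section 7.5. ∎

For $\mu_0=0$, the continuity in a) holds unless some pair $(\mu_k(\tau),w_k(\tau))$ falls exactly on a kink of $\phi$. Proposition 5 below attains the exponent $5/4$ in case b). We do not prove a matching upper bound in case a).

## 5. Examples

*Touch point.* Take $\dot x_1=x_2$, $\dot x_2=u$, $T=2$, the cost $x_2(2)+\frac12\int u^2$, the constraint $x_1\le0$, and $x(0)=(-\frac12-\frac m6,\,1+\frac m2)$. The optimality conditions hold with an atom of mass $m$ at $\tau=1$ and

$$
\bar u=-1-m(1-t)_+,\qquad \bar w=\tfrac12(t-1)^2+\tfrac m6(1-t)_+^3.
$$

Thus $\kappa=\frac12$, and the right side of (7) is about $0.232\,m\delta\epsilon^{-6/5}$.

*Terminal contact.* Take $\dot x=u$, $x(0)=0$, $T=1$, the cost $-(m+\coth1)x(1)+\frac12\int(x^2+u^2)$, and the constraint $x\le1$. Then $\bar w=1-\sinh t/\sinh1\ge1-t$, and $\bar\mu$ is an atom of mass $m$ at $T$.

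In both examples, $S$ and a lower bound for $\bar w$ are independent of $m$, while $\Gamma(0)=Cm^2$. By Proposition 2, for every $\delta$ and all sufficiently small $m>0$, the run from the standard initialization $\mu_0=0$ converges. Theorem 1 then applies to it.

*Boundary arc.* Take $\dot x=u$, $x(0)=0$, $T=1$, the cost $\frac12\int((x-1)^2+u^2)$, and the constraint $x\le0$. Then $\bar w\equiv0$ and $\bar\mu\equiv1$.

**Proposition 5.** *In the boundary arc example, let $\phi=\min$ and $\mu_0\equiv1-\varepsilon$ with $\varepsilon\in(0,1]$. Then $\|\mu_k-\bar\mu\|_\infty\ge\varepsilon$ for all $k$, and*

$$
r_k^2\sim\frac{3\varepsilon^2}{4\sqrt\pi}\Big(\frac{\delta}{2k}\Big)^{5/2}.
$$

**Proof.** The operator $M$ has eigenfunctions $\sin\omega_jt$ and eigenvalues $\sigma_j=(1+\omega_j^2)^{-1}$, where $\omega_j=(j-\frac12)\pi$ and $j\ge1$. Moreover, $1=\sum_j2\omega_j^{-1}\sin\omega_jt$ in $L^2$.

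As long as $\mu_k>w_k$ on $(0,1]$, equation (4) is iterated Tikhonov regularization (Engl et al., 1996). It multiplies the $j$-th coefficient of $\mu_k-1$ by $\theta_j=(1+\sigma_j/\delta)^{-1}$, so

$$
\mu_k-w_k=1-\varepsilon+\varepsilon\sum_j\frac{2}{\omega_j}\big(1-(1-\sigma_j)\theta_j^k\big)\sin\omega_jt.
$$

The coefficients are summable and strictly decreasing in $j$. Also, $\sum_{j\le n}\sin\omega_jt=\sin^2(n\pi t/2)/\sin(\pi t/2)\ge0$. Summation by parts gives $\mu_k>w_k$ on $(0,1]$, so the formula holds for all $k$ by induction.

In particular, $\mu_k(t)\to1-\varepsilon$ as $t\to0$, which proves the first claim. Finally, dominated convergence on the scale $\omega\asymp\sqrt k$ gives

$$
r_k^2=\|w_k\|^2=\varepsilon^2\sum_j\frac{2\sigma_j^2\theta_j^{2k}}{\omega_j^2}\sim\frac{2\varepsilon^2}{\pi}\int_0^\infty\omega^{-6}e^{-2k/(\delta\omega^2)}d\omega,
$$

and the last expression has the stated value. ∎

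## 6. Conclusions

For one affine state constraint, convergent runs of the regularized semi-smooth Newton method take order $\epsilon^{-6/5}$ iterations at a touch point and order $\epsilon^{-4/3}$ at a terminal contact. At a touch point the constant is explicit and proportional to $\delta$. The lane change problem of Jones et al. (2026) has several constraints, some of them nonlinear, so our theorems suggest an explanation for its flattening residual but do not cover it. A matching upper bound at interior junctions, and the convergence of runs from arbitrary starting points, are not settled here.

## References

Chizat, L. (2022). Convergence rates of gradient methods for convex optimization in the space of measures. *Open Journal of Mathematical Optimization*, 3. arXiv:2105.08368.

Engl, H.W., Hanke, M., and Neubauer, A. (1996). *Regularization of Inverse Problems*. Kluwer.

Fowler, K.R. and Kelley, C.T. (2005). Pseudo-transient continuation for nonsmooth nonlinear equations. *SIAM Journal on Numerical Analysis*, 43(4), 1385–1406.

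Gerdts, M. (2008). Global convergence of a nonsmooth Newton method for control-state constrained optimal control problems. *SIAM Journal on Optimization*, 19(1), 326–350.

Hartl, R.F., Sethi, S.P., and Vickson, R.G. (1995). A survey of the maximum principles for optimal control problems with state constraints. *SIAM Review*, 37(2), 181–218.

Hintermüller, M., Schiela, A., and Wollner, W. (2014). The length of the primal-dual path in Moreau–Yosida-based path-following methods for state constrained optimal control. *SIAM Journal on Optimization*, 24(1), 108–126.

Jacobs, M., Léger, F., Li, W., and Osher, S. (2019). Solving large-scale optimization problems with a convergence rate independent of grid size. *SIAM Journal on Numerical Analysis*, 57(3), 1100–1123.

Jones, S.J., Liao-McPherson, D., and Nicotra, M.M. (2026). A semi-smooth Newton method for the constrained optimal control of continuous-time linear systems. arXiv:2605.06991.

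Papadopoulos, I.P.A. and Hintermüller, M. (2026). Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622.

Rockafellar, R.T. (1976). Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1(2), 97–116.

Tseng, P. (1996). Growth behavior of a class of merit functions for the nonlinear complementarity problem. *Journal of Optimization Theory and Applications*, 89(1), 17–37.

## 7. Appendix

### 7.1 Preliminary estimates

Write $\psi=\min(\mu,w)$. Both functions $\phi$ have the sign of $\psi$ and satisfy

$$
\begin{gathered}
\tfrac12|\psi|\le|\phi|\le4|\psi|,\qquad \phi\le\psi,\qquad 0\le\eta,\gamma\le2,\qquad \eta+\gamma\ge\tfrac12,\\
\gamma|w|\le2|\psi|,\qquad |(1-\gamma)\mu|\le|\psi|.
\end{gathered}\tag{9}
$$

For the min function these are immediate. For the FB function, the first follows from $(2-\sqrt2)|\psi|\le|\phi|\le(2+\sqrt2)|\psi|$ (Tseng, 1996). The others follow from $\eta=1-\mu/\varrho$ and $\gamma=1-w/\varrho$, where $\varrho=\sqrt{\mu^2+w^2}$, together with $\gamma\le|\mu|/\varrho$ for $w>0$.

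We begin with a scalar step in which the slack is frozen. Define

$$
\hat\mu=\mu-\frac{\phi}{\eta+\delta},\qquad D=\psi^2+w\psi_+,\qquad
Z(\mu,w)=\big((1+\delta^{-1})w_--\mu\big)_++\delta^{-1}\min(\mu,w)_+.
$$

The function $Z$ is Lipschitz, and $0\le Z\le\mu_-+C|w|$.

**Lemma 1.** *There are constants $c_V,c,C>0$, depending only on $\delta$, such that for all real $\mu,w$:*

*a) $\Lambda:=w(\hat\mu_+-\mu_+)+c_V(\hat\mu_-^2-\mu_-^2)\le-cD$;*

*b) $|(1-\gamma)\hat\mu_+w|\le CD$;*

*c) $\big(\delta(\hat\mu_+-\mu_+)+w\big)_-\le C\big(Z(\mu,w)-Z(\hat\mu,w)\big)$;*

*d) $|\delta(\hat\mu-\mu)+w|+|\phi-w|\le Cw^2/\mu$ if $\mu>0$;*

*e) $\hat\mu_-\le(1-c)\mu_-+|w|/\delta$.*

**Proof.** Let $\vartheta=1/(4+2\delta)$ and $c_V=\vartheta\delta^2/2$. By (9), $\hat\mu-\mu$ has the sign of $-\psi$, and its modulus lies between $\vartheta|\psi|$ and $4|\psi|/\delta$. We record three consequences.

- If $\psi\ge0$, then $\mu-\hat\mu\le\psi/\delta$, and so $\hat\mu_-\le\psi/\delta$.
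- If $\mu<0$, then $\hat\mu_-\le(1-\vartheta)\mu_-$.
- If $\mu<0\le w$, then $\hat\mu=(\delta\mu-\gamma w)/(\eta+\delta)<0$.

The first two give e), since $\hat\mu_-=0$ when $w<0\le\mu$.

a) If $\psi\ge0$, then $\Lambda\le-\vartheta w\psi+c_V\psi^2/\delta^2\le-\vartheta w\psi/2$, and $D\le2w\psi$. If $\psi<0$, then $D=\psi^2$ and both terms of $\Lambda$ are nonpositive. When $\mu_-\ge\vartheta|\psi|/2$, the second term is at most $-c\psi^2$. Otherwise $\psi=w$ and $\hat\mu_+-\mu_+\ge\hat\mu-\mu-\mu_-\ge\vartheta|w|/2$, so the first term is at most $-c\psi^2$.

b) The left side vanishes if $\mu<0\le w$. In all other cases $|\psi w|\le D$, and $|(1-\gamma)\hat\mu|\le C|\psi|$ by (9).

c) Let $w\ge0$. By the consequences above, the left side vanishes and $Z$ does not increase.

Let $w<0$. Then $\hat\mu\ge\mu+\vartheta|w|$, so $Z$ does not increase and the left side is at most $|w|$. If $\delta\mu<|w|$, then $Z$ drops by at least $\vartheta|w|$. If $\delta\mu\ge|w|$, then $\delta(\hat\mu-\mu)\ge|w|$ and the left side vanishes. This last inequality is an equality for the min function. For the FB function it follows from $|\phi|=|w|+\eta\varrho\ge(\eta+\delta)|w|/\delta$.

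d) If $|w|\ge\mu$, both terms are at most $5|w|\le5w^2/\mu$. If $|w|<\mu$, both vanish for the min function. For the FB function, use $|\phi-w|\le w^2/(2\mu)$ and $\eta\le w^2/(2\mu^2)$. ∎

**Lemma 2.** *Equation (4) has a unique solution, and $\|d_k\|\le Cr_k/\delta$, where $C$ depends only on $S$.*

**Proof.** Write (4) as $d+\beta y=f$, with $\beta=\gamma/(\eta+\delta)\in[0,2/\delta]$ and $f=-\phi/(\eta+\delta)$. Pairing with $y=Md$ gives

$$
\|S^*d\|_U^2+\|\beta^{1/2}y\|^2=\langle f,y\rangle.
$$

Where $\gamma\ge\frac14$, we have $|f|\le4\beta|\phi|$. Elsewhere $\eta\ge\frac14$, so $|f|\le|\phi|/\sqrt\delta$. The right side is therefore at most $Cr_k\delta^{-1/2}(\|\beta^{1/2}y\|+\|S^*d\|_U)$. Thus $\|\beta^{1/2}y\|\le Cr_k\delta^{-1/2}$, and $\|d\|\le\|f\|+\|\beta y\|\le Cr_k/\delta$.

The displayed identity also shows that $I+\beta M$ is injective. It is invertible because $M$ is compact. ∎

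Next, we relate the residual to the size of the multiplier. For $\rho\ge1$, let

$$
G(\rho)=\inf\{\Gamma(\nu):\nu\ge0,\ \|\nu\|\le\rho\}.
$$

**Lemma 3.** *We always have $G(\rho)\le C\rho^{-2}$. Every $\mu\in L^2$, with slack $w$ and residual $r$, satisfies*

$$
\Gamma(\mu_+)\le G(\rho)+\langle w,\mu_+\rangle+2\rho r+Cr^2.\tag{10}
$$

*At a terminal contact ($p=2$) or a touch point ($p=4$), we have $G(\rho)\asymp\rho^{-p}$ and*

$$
r\ge c\,(1+\|\mu_+\|)^{-(p+1)}.\tag{11}
$$

**Proof.** Partition $[0,T]$ into intervals of length $h$, and obtain $\nu$ by spreading the $\bar\mu$-mass of each interval uniformly over it. Then $\|\nu\|\le Ch^{-1/2}$. By (P1), $Sv$ oscillates by at most $Ch^{1/2}\|v\|_U$ on each interval, so $\|S^*(\nu-\bar\mu)\|_U^2\le Ch$. Since $\bar w$ is Lipschitz and $\langle\bar w,\bar\mu\rangle=0$, we also have $\langle\bar w,\nu\rangle\le Ch$. At a touch point, the oscillation is at most $Ch\|v\|_U$ and $\bar w\le Ch^2$ on the support of $\nu$, so $\Gamma(\nu)\le Ch^2$. Taking $h\asymp\rho^{-2}$ proves the upper bounds on $G$.

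For the lower bound, fix a smooth $\chi$ with values in $[0,1]$ that vanishes near $0$ and equals one near $\tau$. Let $\nu\ge0$ and $\|\nu\|\le\rho$. By (P3), $|\langle\chi,\nu\rangle-m|\le C\Gamma(\nu)^{1/2}$. Since $\bar w(t)\ge c|t-\tau|^{p/2}$, either $\Gamma(\nu)\ge c$, or for all $h>0$

$$
\tfrac m2\le\|\nu\|_1\le\rho\sqrt{2h}+Ch^{-p/2}\Gamma(\nu).
$$

The choice $h=m^2/(32\rho^2)$ gives $\Gamma(\nu)\ge c\rho^{-p}$.

Since $\Gamma$ is quadratic, with gradient $w+M\mu_-$ at $\mu_+$,

$$
\begin{aligned}
\Gamma(\mu_+)-\Gamma(\nu)&=\langle w+M\mu_-,\mu_+-\nu\rangle-\tfrac12\|S^*(\mu_+-\nu)\|_U^2\\
&\le\langle w,\mu_+-\nu\rangle+\tfrac12\|S^*\mu_-\|_U^2.
\end{aligned}
$$

Together with $\|w_-\|,\|\mu_-\|\le2r$, this proves (10).

For (11), we may assume $r\le1$. Let $\rho_0=1+\|\mu_+\|$. Then $\langle w,\mu_+\rangle\le\langle\psi_+,\mu_++w_+\rangle\le Cr\rho_0$. Fix $L$ such that $G(L\rho)\le G(\rho)/2$ for all $\rho\ge1$. Since $\Gamma(\mu_+)\ge G(\rho_0)$, inequality (10) with $\rho=L\rho_0$ gives $G(\rho_0)\le Cr\rho_0$. ∎

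We now return to the iteration. Write $\pi_k=(\mu_k)_+$ and $n_k=(\mu_k)_-$, and define

$$
V_k=\Gamma(\pi_k)+c_V\|n_k\|^2,\qquad \xi_k=\delta(\pi_{k+1}-\pi_k)+w_{k+1}.
$$

Let $D_k$ and $\Lambda_k$ be the integrals of $D$ and $\Lambda$ evaluated at $(\mu_k,w_k)$. By (9), (2) and (P1),

$$
r_k^2\le16D_k,\qquad \|w_k-\bar w\|_\infty\le C\|u_k-\bar u\|_U\le CV_k^{1/2}.\tag{12}
$$

The exact method of multipliers would have $\xi_k\ge0$ and $\pi_{k+1}\xi_k=0$. The next lemma bounds the departure from these two relations.

**Lemma 4.** *With constants that depend only on $S$ and $\delta$,*

$$
\langle\pi_{k+1},\xi_k\rangle\le CD_k,\tag{13}
$$

$$
\sum_{j=i}^{k}(\xi_j)_-\le C\Big(n_i+|w_i|+\sum_{j=i}^k|y_j|\Big)\quad\text{at every }t,\tag{14}
$$

*and, for every measurable $E\subset[0,T]$,*

$$
V_{k+1}-V_k\le\Lambda_k+C|E|^{1/2}r_k^2+Cr_k\int_{[0,T]\setminus E}\big(|\mu_k|+|\mu_{k+1}|\big).\tag{15}
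$$

**Proof.** We omit the index $k$. By (4) and (9),

$$
|\mu_{k+1}-\hat\mu|\le2|y|/\delta,\qquad |w|\,|\mu_{k+1}-\hat\mu|\le2|\psi||y|/\delta.\tag{16}
$$

By Lemma 2, the functions $d$, $y$, $\psi$, $n$, $n_{k+1}$ and $\hat\mu_-$ all have norm at most $Cr$.

Since $\pi_{k+1}(\pi_{k+1}-\pi)\le\pi_{k+1}d$, equation (5) gives $\pi_{k+1}\xi\le(1-\gamma)\pi_{k+1}(w+y)$. By (16) and (9), this is at most $|(1-\gamma)\hat\mu_+w|+C(|\psi|+|d|)|y|$. Integrating and using Lemma 1.b) gives (13).

Lemma 1.c) and (16) give $\xi_-\le C\big(Z(\mu_k,w_k)-Z(\mu_{k+1},w_{k+1})\big)+C|y|$. Summation gives (14).

Finally, let $P=\pi_{k+1}-\pi$, so that $|P|\le|d|$. We have

$$
\Gamma(\pi_{k+1})-\Gamma(\pi)=\langle w+Mn,P\rangle+\tfrac12\langle MP,P\rangle.
$$

Using (16) and then (P1),

$$
V_{k+1}-V_k\le\Lambda_k+Cr\big(\|Md\|+\|Mn\|+\|MP\|\big)\le\Lambda_k+Cr\big(\|d\|_1+\|n\|_1\big).
$$

Splitting the last two integrals over $E$ and its complement gives (15). ∎

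### 7.2 Proof of Theorem 1.i)–ii) and Proposition 2

Below, $\varepsilon_k$ denotes a geometrically decaying sequence that may change from line to line.

*Decay away from the contact set.* We claim that in a convergent run, for each $\zeta>0$,

$$
|\mu_k|\le\varepsilon_k\quad\text{on }\{\bar w\ge\zeta\}.\tag{17}
$$

Indeed, $w_k\to\bar w$ uniformly. Hence, from some index on, $w_k\ge\zeta/2$ on this set, and $\gamma_k|y_k|\le|\phi|/2$ there by (9). By (4), $d_k$ then has the sign of $-\psi$, and $|d_k|\asymp|\psi|$.

While $\mu_k(t)>0$, it decreases. It is therefore uniformly bounded, which gives $\psi\ge c\mu_k$ and $-C\mu_k\le\mu_{k+1}\le(1-c)\mu_k$. Once $\mu_k(t)\le0$, it stays nonpositive by (5), and $|\mu_{k+1}|\le(1-c)|\mu_k|$. This proves (17).

*Descent.* Apply (15) with $E=\{\bar w<\zeta\}$, whose measure tends to zero with $\zeta$. For every $\sigma>0$, we obtain

$$
V_{k+1}-V_k\le\Lambda_k+\sigma r_k^2+\varepsilon_k,\tag{18}
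$$

where $\varepsilon_k$ depends on $\sigma$. For small $\sigma$, Lemma 1.a) yields

$$
cD_k\le V_k-V_{k+1}+\varepsilon_k.\tag{19}
$$

It follows that $\sum_kD_k<\infty$. Summation by parts also gives

$$
\sum_{j=1}^kjr_j^2\le C+C\sum_{j=1}^kV_j.\tag{20}
$$

*Rates.* Suppose that $G(\rho)\le C\rho^{-p}$, and let $\alpha=2/(p+2)$. By (13),

$$
\tfrac\delta2\big(\|\pi_j\|^2-\|\pi_{j-1}\|^2\big)+\langle w_j,\pi_j\rangle\le CD_{j-1}.
$$

Add (10) with $\rho=j^{\alpha/2}$ and sum over $j$. Since $\sum_jD_j<\infty$,

$$
\sum_{j=1}^kV_j+\tfrac\delta2\|\pi_k\|^2\le C+\sum_{j=1}^k\big(Cj^{\alpha-1}+2j^{\alpha/2}r_j\big).
$$

Now use $2j^{\alpha/2}r_j\le\sigma jr_j^2+\sigma^{-1}j^{\alpha-1}$. For small $\sigma$, the first term can be absorbed by means of (20). We conclude that

$$
\sum_{j=1}^k\big(V_j+jr_j^2\big)+\|\pi_k\|^2\le Ck^\alpha,\qquad V_k\le Ck^{\alpha-1}.\tag{21}
$$

The second bound follows from the first by averaging over $k/2\le j\le k$, because (19) makes $V_j$ nonincreasing up to $\varepsilon_j$.

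From (21), $\min_{j\le k}r_j\le Ck^{-(p+1)/(p+2)}$. The value $p=2$ is always admissible, which proves i). At a terminal contact, (11) and (21) give $r_k\ge ck^{-3/4}$, which proves ii).

*Proof of Proposition 2.* Suppose that $\mu_k=0$ outside $E$ and $V_k\le c_0\zeta^2$. For small $c_0$, (12) gives $w_k>0$ outside $E$. There $\phi=\gamma_k=0$, so $\mu_{k+1}=0$. After reducing $c_0$, (15) and Lemma 1.a) give (19) with $\varepsilon_k=0$. In particular, $V_{k+1}\le V_k$, and induction gives (19) for all $k$.

The derivation of (21) used convergence only through (19). Hence $V_k\to0$, and the run converges by (12). If the contact set has measure zero, take $E=\{\bar w<\zeta\}$ for small $\zeta$, and let $\mu_0$ be the function $\nu$ constructed in Lemma 3 for small $h$. ∎

### 7.3 Proof of Theorem 1.iii)

Here $p=4$ and $\alpha=1/3$. From (21), and the Cauchy–Schwarz inequality on dyadic blocks,

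$$
V_k\le Ch_k^2,\qquad \sum_{j\le k}r_j\le Ck^{1/6}.\tag{22}
$$

Write $s=t-\tau$ and $I_k=[\tau-h_k,\tau+h_k]$. All indices below are large enough that the cutoff $\chi$ of Lemma 3 equals one on $I_k\subset(0,T)$.

*Step 1: The model recursion.* Let $l_k=\kappa\big((k+1)h_{k+1}^2-kh_k^2\big)$. Concavity of $k^{1/3}$ gives $0<l_k\le\kappa h_k^2/3$. Checking the cases $|s|\le h_k$ and $|s|>h_k$ shows that

$$
\delta\nu_{k+1}=(\delta\nu_k+l_k-\kappa s^2)_+.
$$

Therefore $\tilde\xi_k:=\delta(\nu_{k+1}-\nu_k)+\kappa s^2-l_k$ satisfies

$$
\tilde\xi_k\ge0,\qquad \nu_{k+1}\tilde\xi_k=0,\qquad \tilde\xi_k\ge\tfrac23\kappa s^2\ge c\bar w\ \text{ outside }I_k.\tag{23}
$$

By (P1), $Sv$ differs from its tangent at $\tau$ by at most $C|s|^{3/2}\|v\|_U$. Since $\nu_k$ is symmetric, with mass $m$ and second moment $mh_k^2/5$,

$$
\|S^*(\nu_k-\bar\mu)\|_U^2\le Ch_k^3,\qquad \langle\bar w,\nu_k\rangle\sim V_k^*:=\tfrac15\kappa mh_k^2.\tag{24}
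$$

A direct computation from (6) gives $\|\nu_k\|^2=3m^2/(5h_k)$ and

$$
V_k^*-V_{k+1}^*\sim(r_k^*)^2/\delta.\tag{25}
$$

*Step 2: The iterates follow the profile.* Let $v_k=\pi_k-\nu_k$. In this step, $v,\pi,\nu,n$ without an index refer to iteration $k+1$. By (2),

$$
\delta(v-v_k)=\xi_k-\tilde\xi_k-Mv-M(\nu-\bar\mu-n)-l_k-(\bar w-\kappa s^2).
$$

Pair this identity with $v$, and use (13) and (23):

$$
\begin{aligned}
&\tfrac\delta2\big(\|v\|^2-\|v_k\|^2\big)+\langle\pi,\tilde\xi_k\rangle+\|S^*v\|_U^2\\
&\qquad\le CD_k+\langle\nu,(\xi_k)_-\rangle-\langle v,M(\nu-\bar\mu-n)+l_k\rangle-\langle v,\bar w-\kappa s^2\rangle.
\end{aligned}\tag{26}
$$

We bound the last three terms in turn.

First, $\nu_j\le C\min(h_{k+1}^{-1},|s|^{-1})$ for $j\le k+1$, and this majorant has integral $O(\log k)$. Since $\|y_j\|_\infty\le Cr_j$, (14) and (22) give

$$
\sum_{j\le k}\langle\nu_{j+1},(\xi_j)_-\rangle\le Ck^{1/6}\log k.
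$$

Second, (P3) and (17) give

$$
|\langle v,1\rangle|\le|\langle v,\chi\rangle|+\langle\pi,1-\chi\rangle\le C\|S^*v\|_U+\varepsilon_k.
$$

By (24) and Young's inequality, the term containing $l_k$ is at most $\frac12\|S^*v\|_U^2+C(h_k^3+r_{k+1}^2)+\varepsilon_k$.

Third, for any $\sigma>0$ we have $|\bar w-\kappa s^2|\le\sigma\bar w$ on a neighborhood of $\tau$. Outside that neighborhood, (17) applies and $\nu$ eventually vanishes. Since $\langle\bar w,\pi+\nu\rangle\le Ch_k^2$ by (22) and (24), the last term of (26) is $o(h_k^2)$.

Let $X_k=\langle\pi,\tilde\xi_k\rangle+\frac12\|S^*v\|_U^2\ge0$. Summing (26) gives

$$
\|v_k\|^2+\sum_{j<k}X_j=o(k^{1/3}).\tag{27}
$$

Since $\|n_k\|\to0$, this proves $\|\mu_k-\nu_k\|=o(\|\nu_k\|)$.

*Step 3: Lower bound on the residual.* Let $\Omega_k=\{t\in I_k:\mu_k(t)\ge1\}$. For $|s|\le(1-\sigma)h_k$, we have $\nu_k\ge c\sigma/h_k$. Chebyshev's inequality and (27) therefore give $|I_k\setminus\Omega_k|=o(h_k)$. Also, $w_k\to0$ uniformly on $I_k$. By Lemma 1.d), uniformly on $\Omega_k$,

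$$
\phi=(1+o(1))w_k,\qquad \Lambda=-(1+o(1))\phi^2/\delta.\tag{28}
$$

By (P1), (12) and (22), $\|w_k-\bar w\|_{H^2}\le Ch_k$. On $I_k$, the function $w_k-\bar w$ is thus affine up to an error $O(h_k^{5/2})$. Uniformly for $|z|\le1$,

$$
w_k(\tau+h_kz)=h_k^2\big(P_k(z)+o(1)\big),
$$

where $P_k$ is a quadratic polynomial with leading coefficient $\kappa$. Every such polynomial satisfies

$$
\int_{-1}^1P_k^2\,dz\ge\kappa^2\int_{-1}^1\big(z^2-\tfrac13\big)^2dz=\tfrac8{45}\kappa^2.
$$

All norms on quadratic polynomials are equivalent, so removing a set of measure $o(1)$ changes $\int P_k^2$ by a factor $1-o(1)$. Hence

$$
r_k^2\ge\int_{\Omega_k}\phi^2\ge(1-o(1))(r_k^*)^2.\tag{29}
$$

*Step 4: Upper bound on the residual.* By (24) and (27), $\int_{I_k}\bar w\,\pi_{k+1}\sim V_{k+1}^*$. The remaining parts of $V_{k+1}$ are nonnegative. By (23) and (24), they sum to at most $C(X_k+r_{k+1}^2+h_k^3)$. Consequently,

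$$
V_k\ge(1-o(1))V_k^*,\qquad \sum_{j\le k}(V_j-V_j^*)_+=o(k^{1/3}).
$$

Fix $\theta\in(0,1)$ and let $W=\{j:\theta k\le j<k\}$. Averaging over $W$ and using (19) gives $V_k\le(\theta^{-2/3}+o(1))V_k^*$. Since $\theta$ is arbitrary, $V_k\sim V_k^*$.

By Lemma 1.a), there is $c_1\in(0,1/\delta)$ with $\Lambda\le-c_1\phi^2$ everywhere. Combining this with (28) and (29) gives

$$
-\Lambda_j\ge c_1r_j^2+\big(\delta^{-1}-c_1-o(1)\big)(r_j^*)^2.
$$

Sum (18) over $W$. By (21), $\sum_Wr_j^2=O(k^{-2/3})$, and $\sigma$ in (18) is arbitrary. Using $V_k\sim V_k^*$ and (25), we obtain

$$
-\sum_W\Lambda_j\le\delta^{-1}\sum_W(r_j^*)^2+o(k^{-2/3}).
$$

The last two displays give $\sum_Wr_j^2\le(1+o(1))\sum_W(r_j^*)^2$. Thus $\min_{j\le k}r_j\le(\theta^{-5/6}+o(1))r_k^*$.

Let $\theta\to1$. Every $r_j$ is positive by (11), so (29) supplies the matching lower bound, and $\min_{j\le k}r_j\sim r_k^*$. Solving $r_k^*=\epsilon$ for $k$ gives (7). ∎

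### 7.4 Proof of Theorem 3

Damped steps preserve (2), and the constant in Lemma 2 does not depend on $\delta$. Hence $\|\mu_k\|\le\|\mu_0\|+C\sum_{j<k}r_j/\delta_j$, and (11) gives (8).

Let $\underline r=\min_{j\le k}r_j\in(0,r_0]$. If $\delta_j\ge cr_j^\theta$ with $\theta\ge1$, then $r_j/\delta_j\le C\underline r^{1-\theta}$ for $j\le k$. Applying (8) at an index that attains the minimum gives $\underline r\ge c(k\underline r^{1-\theta})^{-(p+1)}$. This rearranges to the stated bound. ∎

### 7.5 Proof of Theorem 4

Suppose that $r_k=o(k^{-5/4})$. We show that two points close to $\tau$ are then driven by almost the same slacks, so that their multipliers cannot separate by $m$.

*Step 1: Consequences of the assumed rate.* By Lemma 2, $\mu_k$ converges in $L^2$ at the rate $o(k^{-1/4})$. Its limit has zero residual and is therefore a multiplier for $\bar u$. By (P3), the limit is $\bar\mu$. Let $e_k=\mu_k-\bar\mu$ and $f_k=w_k-\bar w=Me_k$.

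The pairs $(\mu_k-\psi,w_k-\psi)$ and $(\bar\mu,\bar w)$ are nonnegative and complementary, so $(e_k-\psi)(f_k-\psi)\le0$. Hence

$$
\|S^*e_k\|_U^2=\langle e_k,f_k\rangle\le\langle\psi,e_k+f_k\rangle\le Cr_k\|e_k\|=o(k^{-3/2}).
$$

By (P1) and (P2), $\|f_k\|_{H^1}=o(k^{-3/4})$ and $\|f_k\|_{H^2}=o(k^{-1/4})$. The interpolation inequality $\|\dot f\|_\infty^2\le C\|f\|_{H^1}\|f\|_{H^2}$ and the bound $\|y_k\|_\infty\le Cr_k$ now give

$$
\|\dot f_k\|_\infty=o(k^{-1/2}),\qquad \sum_k\|f_k\|_\infty^2<\infty,\qquad \sum_k\|y_k\|_\infty<\infty.\tag{30}
$$

The slack $\bar w$ vanishes on one side of $\tau$, so (P2) gives $0\le\bar w(t)\le C(t-\tau)^2$. In particular, $w_k(\tau)\to0$. Lemma 1.e) and (16) then give $n_k(\tau)\to0$.

In case b), $w_k(0)=0$ for all $k$. Induction in (5) shows that every $\mu_k$ is continuous at $0$ and vanishes there.

*Step 2: Two nearby points.* Fix $0<\zeta<\min(1,m/2)$. The constants below do not depend on $\zeta$. Since $\|e_k\|^2=o(k^{-1/2})$, there are points $t_k,s_k$ within $\zeta k^{-1/2}$ of $\tau$ such that

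$$
\mu_k(t_k)\ge m-o(1),\qquad \mu_k(s_k)=o(1).\tag{31}
$$

In case a) they lie on opposite sides of $\tau$. In case b) we take $s_k=0$.

Choose $i_0$ such that

$$
n_{i_0}(\tau)\le\zeta,\qquad \sum_{j\ge i_0}\|y_j\|_\infty\le\zeta,\qquad \sum_{j\ge i_0}\|f_j\|_\infty^2\le\zeta^2.
$$

At both points, $\bar w\le C\zeta^2/k$. Together with (30), this gives, for large $k$,

$$
\sum_{j=i_0}^k\big(w_j(t_k)^2+w_j(s_k)^2\big)\le C\zeta^2,\qquad \sum_{j=i_0}^k|w_j(t_k)-w_j(s_k)|\le C\zeta.\tag{32}
$$

*Step 3: Comparison.* Let $i$ be the least index in $[i_0,k]$ such that $\mu_j(t_k)>\zeta$ for all $i\le j\le k$. It exists for large $k$ by (31). We claim that

$$
\mu_i(t_k)\le\pi_i(s_k)+C\zeta.\tag{33}
$$

If $i=i_0$, this follows for large $k$ from the continuity of $\mu_{i_0}$ at $\tau$. Otherwise $\mu_{i-1}(t_k)\le\zeta$, and (5) and (32) give $\mu_i(t_k)\le C\zeta$.

At $t_k$, Lemma 1.d), (16) and (32) give

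$$
\delta\mu_k(t_k)\le\delta\mu_i(t_k)-\sum_{j=i+1}^kw_j(t_k)+C\zeta.
$$

At $s_k$, continuity and (32) give $n_{i_0}(s_k)+|w_{i_0}(s_k)|\le C\zeta$. The definition of $\xi_j$ and (14), started at $i_0$, then give

$$
\delta\pi_k(s_k)\ge\delta\pi_i(s_k)-\sum_{j=i+1}^kw_j(s_k)-C\zeta.
$$

Subtracting these inequalities and using (32) and (33), we find $\mu_k(t_k)-\pi_k(s_k)\le C\zeta$. By (31), $m\le C\zeta$. This is false for small $\zeta$, which completes the proof. ∎
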